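# Integrability and the Limits of Output Shaping for Switched Brayton-Moser Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with average switched RLC circuits, for which a Krasovskii-type storage function yields two control methodologies. *Input shaping* drives the duty cycles to preset values. *Output shaping* has integral action, but needs an integrating factor for the passive output. We determine when this factor exists and what any controller can achieve without it.

We call a smooth controller *universal* if all its closed-loop equilibria are locally exponentially stable for all positive definite inductance, capacitance, resistance and conductance matrices, all constant interconnections and all constant sources. At every state where the input matrix has full column rank, the largest number of outputs that a universal controller can regulate equals an index computed from the switches alone. A *mixed shaping* controller attains this number. The integrating factor exists exactly when the index equals the number of inputs at all such states.

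For one input this is a rank-one condition. If it fails, as for the quadratic boost converter, every universal controller has a locally constant steady-state duty cycle. For several inputs acting independently on the inductors, it is a commutativity condition. Finally, for the boost, buck-boost and Ćuk switches, any controller, smooth or not, that gives exactly one steady state for every such circuit acts in steady state as a constant duty cycle.

## I. Introduction

Passivity is attractive for the control of power converters because it certifies stability with little knowledge of the circuit around the switches. A classical design feeds back the output associated with the energy in the increment [2], usually through a proportional-integral law, called PI passivity-based control (PI-PBC) [3]. This output depends on the operating point, and hence on the circuit parameters.

Kosaraju, Cucuzzella, Scherpen and Pasumarthy [1] removed this dependence for switched RLC (s–RLC) circuits in the Brayton-Moser framework. With a storage function quadratic in the velocities, they obtained passivity from $\dot u$ to an output

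$$y=g(x)^\top\dot x,$$

where $x$ is the state, $u$ the duty cycle and $g$ the input matrix. Their input shaping controller integrates $\dot u$, and has since been tested on DC microgrids [4] and extended to general nonlinear systems [5]. Their output shaping controller integrates $y$, and regulates the resulting function of the state.

Output shaping requires an integrating factor for $y$. Its existence is postulated in [1, Assumption 7] and verified there for the buck and boost converters. In [5, Section II-E] it is shown that $y$ is integrable without a factor only when $g$ is constant. For PI-PBC, robustness to a wrongly predicted operating point is established in [6] when the rank of $g$ is one less than the number of states.

### A. Motivation and Main Contributions

The integrating factor looks like a technical requirement of one particular design. We ask whether a better design could avoid it while remaining independent of the circuit. We show that no smooth design can, and we determine how much integral action is available for each switch structure. To the best of our knowledge, this question has not been considered before.

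The results concern the average model with strictly positive dissipation. The uncertainty includes the constant interconnection matrix and the sources. The main contributions are:

(i) We characterize the integrating factor through an index $r(x)$, computed by linear algebra, and give the integrated output in closed form (Theorem 1 and Corollary 1).

(ii) We show that the steady states of a universal controller satisfy a monotonicity condition. Conversely, every regular level set satisfying it is realized by a controller that contains both methodologies of [1] as special cases (Theorems 2 and 3).

(iii) We prove that $r(x)$ is exactly the largest number of outputs that a universal controller can regulate at $x$ (Theorem 4).

(iv) For a class including the boost, buck-boost and Ćuk converters, we show that a unique steady state for every circuit forces the steady states of input shaping. No smoothness is assumed here (Theorem 5).

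The necessity in (ii) is in the spirit of converse passivity theorems [7], [8] and of the sign condition for integral control [9]. The link between monotonicity and unique solvability goes back to Minty [10]. The bound in (iii) is of a different kind, since it is invisible in the linearization at any single operating point (see Remark 4).

### B. Outline

Section II introduces the model and the problem. Section III contains the main results, which are applied to power converters in Section IV. Section V concludes.

### C. Notation

The identity matrix is $\mathbb I$. We write $K>0$ for a symmetric positive definite matrix, and $\|x\|_K^2=x^\top Kx$. Pairs such as $(I,V)$ denote stacked column vectors. Jacobians are indicated by subscripts, as in $F_x$. Smooth means $C^\infty$.

## II. Preliminaries and Problem Formulation

### A. Average Switched Electrical Circuits

Consider a circuit with inductor currents $I\in\mathbb R^\sigma$, capacitor voltages $V\in\mathbb R^\rho$ and duty cycles $u\in\mathbb R^m$:

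$$\begin{aligned}-L\dot I&=RI+\Gamma(u)V-\textstyle\sum_k u_kb_k-e_I,\\ C\dot V&=\Gamma(u)^\top I-GV+e_V,\end{aligned}\tag{1}$$

where $\Gamma(u)=\Gamma_0+\sum_k u_kD_k$ and $e=(e_I,e_V)$ collects the constant voltage and current sources. For $m=1$ and $e_V=0$ this is the model of [1], with $D_1=\Gamma_1-\Gamma_0$, $b_1=(B_1-B_0)V_s$ and $e_I=B_0V_s$.

**Assumption 1 (Known switches, unknown circuit).** The matrices $D_k$ and the vectors $b_k$ are fixed and known. A *circuit* is any choice of $L,C,R,G>0$, $\Gamma_0\in\mathbb R^{\sigma\times\rho}$ and $e\in\mathbb R^{\sigma+\rho}$.

Let $x=(I,V)\in\mathbb R^n$, $M=\operatorname{diag}\{L,C\}$ and $\mathcal R=\operatorname{diag}\{R,G\}$. For $\mu\in\mathbb R^m$, let $D_\mu=\sum_k\mu_kD_k$ and $b_\mu=\sum_k\mu_kb_k$. Then (1) reads

$$M\dot x=-Ax+e+g(x)u,\tag{2}$$

where

$$A=\begin{bmatrix}R&\Gamma_0\\-\Gamma_0^\top&G\end{bmatrix},\qquad g(x)\mu=J_\mu x+\begin{bmatrix}b_\mu\\0\end{bmatrix},\qquad J_\mu=\begin{bmatrix}0&-D_\mu\\D_\mu^\top&0\end{bmatrix}.$$

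A matrix $A$ of this form, with $R,G>0$, is called *admissible*. Adding $J_\mu$ preserves admissibility. Since $J_\mu$ is skew-symmetric,

$$g(x+d)\mu=g(x)\mu+J_\mu d,\qquad g(x')^\top(x'-x)=g(x)^\top(x'-x).\tag{3}$$

Let $N(V)\in\mathbb R^{m\times\sigma}$ have rows $(D_kV-b_k)^\top$, and let $\hat N(w)=N(w)-N(0)$ be its linear part. For $a\in\mathbb R^\sigma$ and $w\in\mathbb R^\rho$,

$$g(x)^\top(a,w)=\hat N(w)I-N(V)a.\tag{4}$$

**Assumption 2 (Independent inputs).** The open set $\Omega=\{x:\operatorname{rank}g(x)=m\}$ is nonempty.

Assumptions 1 and 2 hold throughout. Differentiating (2) gives the passivity property of [1, Proposition 2]: the storage function $S=\frac12\|\dot x\|_M^2$ satisfies

$$\dot S=-\|\dot x\|_{\mathcal R}^2+\dot u^\top y,\qquad y=g(x)^\top\dot x.\tag{5}$$

### B. Problem Formulation

A *controller* is a smooth system

$$\dot\zeta=f(\zeta,x,\dot x),\qquad u=\kappa(\zeta,x),\tag{6}$$

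with $\zeta\in\mathbb R^\nu$, $\nu\ge0$, defined for $(\zeta,x)$ in an open subset of $\mathbb R^\nu\times\Omega$. Its *steady states* form the set

$$\mathcal Z=\{(\zeta,x):f(\zeta,x,0)=0\}.$$

Each steady state is a closed-loop equilibrium for any $M$ and $A$, provided that $e=Ax-g(x)\kappa(\zeta,x)$.

**Definition 1 (Universality and regulation).** The controller (6) is *universal* if, for every circuit, every closed-loop equilibrium in its domain is locally exponentially stable. It *regulates $p$ outputs* at $(\zeta_0,x_0)\in\mathcal Z$ if there is a smooth map $h$ with $\operatorname{rank}h_x(x_0)=p$ such that $h(x)=h(x_0)$ at all nearby steady states.

**Objective 1 (Universal regulation).** For each $x_0\in\Omega$, find the largest number of outputs that a universal controller can regulate at a steady state with $x=x_0$, and a controller that achieves it.

**Remark 1 (The uncertainty class).** The identity (5) holds, with the same output $y$, for all the circuits in Assumption 1. An unknown $\Gamma_0$ accounts, for instance, for other converters in the network running at fixed duty cycles. Narrower classes may allow more. In particular, the load-independent voltage regulation in [1] uses $R=0$ and known $\Gamma_0$ and $V_s$.

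We do not impose $u\in[0,1]^m$. Our necessary conditions also apply to controllers that respect this constraint, and our local stability results are unaffected at interior duty cycles.

## III. Main Results

### A. Integrability Properties

For $x\in\Omega$ and a subspace $U\subseteq\mathbb R^m$, define

$$\mathcal D(x,U)=\{d\in\mathbb R^n:\mu^\top g(x)^\top d=0\ \text{ for all }\mu\in U\}.$$

This subspace has dimension $n-\dim U$. We say that $U$ is *flat* at $x$ if

$$d^\top J_\mu d'=0\quad\text{for all }\mu\in U\text{ and }d,d'\in\mathcal D(x,U).\tag{7}$$

Starting from $U_0=\mathbb R^m$, consider the recursion

$$U_{j+1}=\{\mu\in U_j:d^\top J_\mu d'=0\ \text{ for all }d,d'\in\mathcal D(x,U_j)\}.\tag{8}$$

It becomes stationary after at most $m$ steps. We denote its limit by $U^\star(x)$, and call $r(x)=\dim U^\star(x)$ the *regulation index*.

**Lemma 1 (Flat subspaces).** The following statements hold.

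(a) $U^\star(x)$ is flat at $x$ and contains every subspace that is flat at $x$.

(b) If $U$ is flat at $x_0$, then $\mathcal D(x,U)=\mathcal D(x_0,U)$ for all $x\in\Omega\cap(x_0+\mathcal D(x_0,U))$.

(c) If a submanifold of $\Omega$ has tangent space $\mathcal D(x,U)$ at each of its points $x$, then $U$ is flat at these points.

*Proof.* The limit of (8) satisfies (7). If $U\subseteq U_j$ is flat, then $\mathcal D(x,U_j)\subseteq\mathcal D(x,U)$, so that $U\subseteq U_{j+1}$. This proves (a).

For (b), let $d,d'\in\mathcal D(x_0,U)$ and $\mu\in U$. By (3), $\mu^\top g(x_0+d)^\top d'=(J_\mu d)^\top d'=0$. Hence $\mathcal D(x_0,U)\subseteq\mathcal D(x_0+d,U)$, and the dimensions agree.

For (c), let $\chi(s)$ be a local parametrization. Differentiate $\mu^\top g(\chi)^\top\partial_i\chi=0$ with respect to $s_j$, and subtract the same identity with $i$ and $j$ exchanged. This gives $2\,\partial_i\chi^\top J_\mu\partial_j\chi=0$. ∎

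An *integrated output* on an open subset of $\Omega$ is a smooth map $\gamma$ into $\mathbb R^m$ such that $\gamma_x=P(x)g(x)^\top$ with $P(x)$ invertible. Then $\dot\gamma=Py$, and $P$ is the *integrating factor*. For $m=1$ this is [1, Assumption 7].

**Theorem 1 (Existence of the integrating factor).** The following are equivalent.

(i) An integrated output exists on some nonempty open subset of $\Omega$.

(ii) $r(x)=m$ for all $x\in\Omega$.

In this case, for any $x_0\in\Omega$ and $g_0=g(x_0)$, an integrated output near $x_0$ is

$$\gamma(x)=\big(g(x)^\top g_0\big)^{-1}g_0^\top(x-x_0).\tag{9}$$

If $N_0=N(V_0)$ has rank $m$ for some $V_0$, then (i) and (ii) are also equivalent to:

(iii) $N(V)=H(V)N_0$ for all $V$, where the $m\times m$ matrices $H(V)$ commute with each other.

Under (iii), an integrated output and its factor on the set $\det H(V)\neq0$ are

$$\gamma(x)=H(V)^{-1}N_0I,\qquad P=-H(V)^{-2}.\tag{10}$$

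*Proof.* (i)⇒(ii). Apply Lemma 1(c) to the level sets of $\gamma$. If $\Pi(x)$ is the orthogonal projector onto $\ker g(x)^\top$, this gives $\Pi J_\mu\Pi=0$ on an open set, for all $\mu$. Since $\Pi$ is rational in $x$, the identity holds on all of $\Omega$.

(ii)⇒(i). Let $\xi=x_0+g_0\gamma(x)$, with $\gamma$ given by (9). For $x$ near $x_0$ we have $\xi\in\Omega$, and (3) gives $g(x)^\top(\xi-x)=0$. By Lemma 1(b), $g(\xi)^\top$ and $g(x)^\top$ have the same kernel. Hence $g(\xi)^\top=T(x)g(x)^\top$ with $T(x)$ invertible. Differentiating $g(x)^\top(\xi-x)=0$ and using (3), we obtain

$$g(x)^\top g_0\,\gamma_x=g(\xi)^\top=T(x)g(x)^\top.$$

(ii)⇒(iii). Every state $(I,V_0)$ lies in $\Omega$. By (4), flatness of $\mathbb R^m$ at this state means that

$$\hat N(w)a'=\hat N(w')a\quad\text{whenever}\quad N_0a=\hat N(w)I,\quad N_0a'=\hat N(w')I.$$

Since $N_0$ is onto, $w$ and $w'$ can be chosen freely. Taking $w=0$ shows that $\hat N(w')$ vanishes on $\ker N_0$. Thus $\hat N(w)=\hat H(w)N_0$ for a linear map $\hat H$. The condition becomes

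$$\hat H(w)\hat H(w')N_0I=\hat H(w')\hat H(w)N_0I.$$

As $N_0I$ is arbitrary, (iii) holds with $H(V)=\mathbb I+\hat H(V-V_0)$.

(iii)⇒(i). With $i=N_0I$, (4) gives $y=\dot Hi-H\,\frac{di}{dt}$. Since $\dot H$ commutes with $H^{-1}$, the derivative of $H^{-1}i$ equals $-H^{-2}y$. ∎

**Corollary 1 (One input).** Let $m=1$ and $\Delta=[D_1\ \ {-b_1}]$.

(a) If $\operatorname{rank}\Delta=1$, then $r=1$ on $\Omega$. Writing $D_1V-b_1=v(V)\alpha$, with $v$ a scalar affine function, $\gamma=\alpha^\top I/v(V)$ is an integrated output where $v\neq0$.

(b) If $\operatorname{rank}\Delta\ge2$, then $r=0$ on all of $\Omega$.

*Proof.* Part (a) follows from Theorem 1(iii). For (b), suppose that $r(x)=1$ at some $x\in\Omega$, and let

$$\hat J=\begin{bmatrix}0&-\Delta\\\Delta^\top&0\end{bmatrix}\in\mathbb R^{(n+1)\times(n+1)}.$$

We have $(d,0)^\top\hat J(x,1)=d^\top g(x)$. Together with (7), this shows that the skew form $\hat J$ vanishes on the hyperplane spanned by $(x,1)$ and $\ker g(x)^\top\times\{0\}$. Such a form has rank at most two, whereas $\operatorname{rank}\hat J=2\operatorname{rank}\Delta\geq4$. ∎

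**Remark 2 (Relation to tensor rank).** For $\sigma=m$, condition (iii) reads

$$N(V)N_0^{-1}N(V')=N(V')N_0^{-1}N(V).$$

These are the equations that Strassen [11] derived as necessary for a tensor to have border rank $m$. Here the tensor has slices $[D_k\ \ {-b_k}]$, and a rank-one term is an elementary switching cell, that is, one variable ideal transformer.

### B. Steady States of Universal Controllers

A subspace $\mathcal T\subseteq\mathbb R^n\times\mathbb R^m$ is called *monotone at $x$* if

$$\mu^\top g(x)^\top d\le0\quad\text{for all }(d,\mu)\in\mathcal T.\tag{11}$$

We need two facts from linear algebra.

**Lemma 2 (Interpolation by circuits).** If $d,p\in\mathbb R^n$ and $d^\top p>0$, then $Ad=p$ for some admissible $A$.

*Proof.* If $a^\top c>0$, the matrix

$$\frac{cc^\top}{a^\top c}+\mathbb I-\frac{aa^\top}{a^\top a}$$

is positive definite and maps $a$ to $c$. Write $d=(d_I,d_V)$ and $p=(p_I,p_V)$.

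If $d_I$ and $d_V$ are both nonzero, choose $\Gamma_0$ with $d_I^\top\Gamma_0d_V=\frac12(d_I^\top p_I-d_V^\top p_V)$. Then

$$d_I^\top(p_I-\Gamma_0d_V)=d_V^\top(p_V+\Gamma_0^\top d_I)=\tfrac12d^\top p>0.$$

Hence there are $R,G>0$ with $Rd_I=p_I-\Gamma_0d_V$ and $Gd_V=p_V+\Gamma_0^\top d_I$.

If $d_V=0$, choose $R>0$ with $Rd_I=p_I$, any $\Gamma_0$ with $\Gamma_0^\top d_I=-p_V$, and any $G>0$. The case $d_I=0$ is symmetric. ∎

**Lemma 3 (Monotone subspaces).** Let $\mathcal T$ have dimension $n$ and be monotone at $x\in\Omega$. Let $U$ be its projection onto $\mathbb R^m$.

(a) $\{d:(d,0)\in\mathcal T\}=\mathcal D(x,U)$.

(b) Let $\mathcal T=\ker[X\ \ Q]$, with $X\in\mathbb R^{m\times n}$ and $Q\in\mathbb R^{m\times m}$. Then $X=Pg(x)^\top$ for some $P$, and $c^\top PQ^\top c\ge0$ for all $c$. Moreover, $P^\top+K_dQ^\top$ is invertible for every $K_d>0$.

*Proof.* If $(d,0)$ and $(d',\mu)$ lie in $\mathcal T$, then $\mu^\top g^\top(d'+td)\le0$ for all real $t$. Thus $d\in\mathcal D(x,U)$. Both sides of (a) have dimension $n-\dim U$, so they are equal.

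By (a), $X$ vanishes on $\ker g^\top$, so $X=Pg^\top$, and $[P\ \ Q]$ has rank $m$. Since $g^\top$ is onto, $P\eta+Q\mu=0$ implies $\eta^\top\mu\le0$. Taking $\eta=\mu$ shows that $P+Q$ is invertible.

Given $c$, let $\alpha=P^\top c$ and $\beta=Q^\top c$, and choose $w$ such that $P(\beta+w)+Q(\alpha+w)=0$. Multiplying by $c^\top$ gives $w^\top(\alpha+\beta)=-2\alpha^\top\beta$. Consequently,

$$0\ge(\beta+w)^\top(\alpha+w)=w^\top w-\alpha^\top\beta,$$

and $\alpha^\top\beta\ge0$. Finally, $\alpha+K_d\beta=0$ implies $\|\beta\|_{K_d}^2\le0$. Hence $\alpha=\beta=0$ and $c=0$. ∎

Let $\pi(\zeta,x)=(x,\kappa(\zeta,x))$. A steady state $z=(\zeta,x)$ is *regular* if $[f_\zeta\ \ f_x]$, evaluated at $(\zeta,x,0)$, has rank $\nu$ and the differential of $\pi$ is injective on its kernel. Regularity is an open condition on $\mathcal Z$. Near a regular point, $\mathcal Z$ is an $n$-dimensional manifold immersed by $\pi$. We denote by $\mathcal T(z)$ the image of its tangent space.

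**Theorem 2 (Necessity of monotonicity).** Consider a controller (6) and a steady state $z=(\zeta,x)$.

(a) If $z$ is a locally exponentially stable equilibrium for some circuit, then $z$ is regular.

(b) Let $z$ be regular and let $\mathcal T(z)$ fail to be monotone at $x$. Then, for any prescribed $L,C>0$, there is a circuit for which $z$ is an equilibrium with a real positive eigenvalue.

In particular, every steady state of a universal controller is regular, and $\mathcal T(z)$ is monotone at $x$.

*Proof.* With $u=\kappa(z)$, the linearization at $z$ is

$$\begin{aligned}\dot{\tilde\zeta}&=f_\zeta\tilde\zeta+f_x\tilde x+f_{\dot x}\dot{\tilde x},\\ M\dot{\tilde x}&=-(A-J_u)\tilde x+g(x)\tilde u,\qquad\tilde u=\kappa_\zeta\tilde\zeta+\kappa_x\tilde x.\end{aligned}\tag{12}$$

Let $\mathcal K_s=\ker[f_\zeta-s\mathbb I\ \ \ f_x+sf_{\dot x}]$. The constant solutions of (12) are the vectors in $\mathcal K_0$ that satisfy the $n$ further equations $(A-J_u)\tilde x=g\tilde u$.

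Under exponential stability, the only constant solution is zero. Hence $\dim\mathcal K_0\le n$, so that $[f_\zeta\ \ f_x]$ has rank $\nu$. Also, no nonzero vector in $\mathcal K_0$ has $\tilde x=0$ and $\tilde u=0$. This proves (a).

For (b), some vector in $\mathcal K_0$ satisfies $\tilde x^\top g\tilde u>0$. By regularity, $\mathcal K_s$ depends continuously on $s$ near zero. Thus, for small $s>0$, some vector in $\mathcal K_s$ satisfies

$$\tilde x^\top(g\tilde u-sM\tilde x)>0.$$

By Lemma 2, there is an admissible $A'$ with $A'\tilde x=g\tilde u-sM\tilde x$. Take $A=A'+J_u$ and $e=Ax-g(x)u$. Then $z$ is an equilibrium, and $\exp(st)(\tilde\zeta,\tilde x)$ solves (12). ∎

### C. Mixed Shaping

We now show that monotonicity is also sufficient. To this end, we shape the storage function with a function of both $x$ and $u$.

**Theorem 3 (Mixed shaping).** Let $F$ be a smooth map from an open subset of $\Omega\times\mathbb R^m$ to $\mathbb R^m$. Suppose that, at each point of $\mathcal E=F^{-1}(0)$, the Jacobian of $F$ has rank $m$ and its kernel is monotone. Let $P=F_xg(g^\top g)^{-1}$ and $Q=F_u$. Let $k_i>0$, and let $K_d(x,u)>0$ be smooth. Consider the controller

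$$\dot u=-k_iP^\top F-K_d\big(y+k_iQ^\top F\big)\tag{13}$$

on the open set where $P^\top+K_dQ^\top$ is invertible. Then (13) is universal, and its set of steady states is $\mathcal E$.

*Proof.* By Lemma 3(b), the domain contains $\mathcal E$, and $F_x=Pg^\top$ on $\mathcal E$. The steady-state equation is $(P^\top+K_dQ^\top)F=0$, that is, $F=0$.

Fix a circuit and an equilibrium $(x,u)$. Since $F$ and $\dot x$ vanish there, the linearization consists of the second line of (12) and of (13) with constant coefficients and with

$$\tilde F=Pg^\top\tilde x+Q\tilde u,\qquad\tilde y=g^\top\dot{\tilde x}$$

in place of $F$ and $y$. Consider the quadratic form

$$S_d=\tfrac12\|\dot{\tilde x}\|_M^2+\tfrac{k_i}{2}\tilde F^\top\tilde F.$$

If $S_d=0$, then $(\tilde x,\tilde u)$ is tangent to $\mathcal E$ and $(A-J_u)\tilde x=g\tilde u$. Hence $\|\tilde x\|_{\mathcal R}^2=\tilde x^\top g\tilde u\le0$, which gives $\tilde x=0$ and then $\tilde u=0$. Thus $S_d$ is positive definite. As in (5),

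$$\begin{aligned}\dot S_d&=-\|\dot{\tilde x}\|_{\mathcal R}^2+(\dot{\tilde u}+k_iP^\top\tilde F)^\top(\tilde y+k_iQ^\top\tilde F)-k_i^2\tilde F^\top PQ^\top\tilde F\\&=-\|\dot{\tilde x}\|_{\mathcal R}^2-\|\tilde y+k_iQ^\top\tilde F\|_{K_d}^2-k_i^2\tilde F^\top PQ^\top\tilde F.\end{aligned}\tag{14}$$

All three terms in the last line are nonpositive, by Lemma 3(b). On an invariant set where $\dot S_d=0$ we have $\dot{\tilde x}=0$. Then $\tilde y=0$ and $g\dot{\tilde u}=0$, so that $\dot{\tilde u}=0$. Now (13) gives $\tilde F=0$, and therefore $S_d=0$. By LaSalle's invariance principle, the linearization is asymptotically stable. ∎

**Remark 3 (Special cases).** The choice $F=u-\bar u$ gives $P=0$ and $Q=\mathbb I$, and (13) is the input shaping controller of [1]. The choice $F=\gamma-\gamma^\star$, with $\gamma$ an integrated output, gives $Q=0$. For $m=1$ and $K_d=k_dP^2$, this is the output shaping controller of [1].

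We can now solve Objective 1.

**Theorem 4 (Exact number of regulated outputs).** Let $x_0\in\Omega$.

(a) At any steady state $z_0=(\zeta_0,x_0)$ of a universal controller, every $(d,\mu)\in\mathcal T(z_0)$ has $\mu\in U^\star(x_0)$, and at most $r(x_0)$ outputs are regulated.

(b) Let $u_0\in\mathbb R^m$, and let the columns of $E$ and $E_\perp$ be bases of $U^\star(x_0)$ and of its orthogonal complement. The controller (13) with

$$F(x,u)=\begin{bmatrix}E^\top g(x_0)^\top(x-x_0)\\E_\perp^\top(u-u_0)\end{bmatrix}\tag{15}$$

is universal and regulates $r(x_0)$ outputs at $(x_0,u_0)$.

(c) If $r=0$ on $\Omega$, then the duty cycles of every universal controller are locally constant on its set of steady states.

*Proof.* By Theorem 2, $\mathcal Z$ is a manifold and each $\mathcal T(z)$ is monotone and has dimension $n$. Let $U(z)$ be the projection of $\mathcal T(z)$ onto $\mathbb R^m$. This is the image of the differential of $\kappa|_{\mathcal Z}$.

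Suppose first that $\dim U(z)$ is constant near $z_0$. By the constant rank theorem, $\kappa$ maps a neighborhood of $z_0$ in $\mathcal Z$ onto a submanifold of $\mathbb R^m$, whose tangent space at $\kappa(z)$ is $U(z)$. Consequently, $U(z)=U(z_0)$ along the fiber $\kappa(z)=\kappa(z_0)$.

Since $\pi$ is an immersion, this fiber projects locally onto a submanifold of $\Omega$ through $x_0$. By Lemma 3(a), its tangent space at $x$ is $\mathcal D(x,U(z_0))$. By Lemma 1(c), $U(z_0)$ is flat at $x_0$.

Now let $z_0$ be arbitrary. The points where the rank of a smooth map is locally constant are dense. Take a sequence $z_j\to z_0$ of such points along which the subspaces $U(z_j)$ have the same dimension and converge to some $U$. The subspace $\mathcal D(x,U)$ depends continuously on $(x,U)$, so (7) passes to the limit and $U$ is flat at $x_0$. Moreover, $U(z_0)\subseteq U$ by continuity of the differential. By Lemma 1(a), $U(z_0)\subseteq U^\star(x_0)$.

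If $h$ is regulated at $z_0$, then $h_x(x_0)d=0$ for all $(d,\mu)\in\mathcal T(z_0)$. By Lemma 3(a),

$$\mathcal D(x_0,U^\star(x_0))\subseteq\mathcal D(x_0,U(z_0))\subseteq\ker h_x(x_0).$$

Hence $\operatorname{rank}h_x(x_0)\le r(x_0)$. This proves (a), and (c) follows because $U(z)=\{0\}$ for all $z$.

For (b), write $U^\star=U^\star(x_0)$. The Jacobian of (15) has rank $m$, and the zero set of (15) in $\Omega\times\mathbb R^m$ is

$$\big(\Omega\cap(x_0+\mathcal D(x_0,U^\star))\big)\times(u_0+U^\star).$$

By Lemma 1(b), its tangent space at $(x,u)$ is $\mathcal D(x,U^\star)\times U^\star$, on which (11) holds with equality. Theorem 3 applies, and $h(x)=E^\top g(x_0)^\top x$ is regulated. ∎

**Corollary 2 (Exceeding the index).** Suppose that a controller regulates more than $r(x_0)$ outputs at $z_0=(\zeta_0,x_0)$, and that $z_0$ is locally exponentially stable for some circuit. Then, for any prescribed $L,C>0$, every neighborhood of $z_0$ contains a steady state that is an equilibrium with a real positive eigenvalue for some circuit.

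*Proof.* By Theorem 2(a), all steady states near $z_0$ are regular. The proof of Theorem 4(a) uses only regularity and monotonicity near $z_0$. Hence monotonicity fails arbitrarily close to $z_0$, and Theorem 2(b) applies. ∎

**Remark 4 (The obstruction is nonlinear).** The PI-PBC designed at $x_0$ regulates the $m$ outputs $g(x_0)^\top(x-x_0)$, and it satisfies (11) at $x_0$. The bound $r(x_0)$ appears only when (11) is required at the neighboring steady states as well.

It is noted in [1, Remark 9] that convergence of the integrated output need not imply convergence of the state. In the commutative case, with $R,G>0$, we can close this gap.

**Proposition 1 (Convergence of output shaping).** Let Theorem 1(iii) hold. Consider (13) on the set $\det H(V)\ne0$, with $F=\gamma-\gamma^\star$ and $\gamma$ given by (10). For every circuit, the closed loop has at most one equilibrium. Every solution along which $\det H(V)$ stays bounded away from zero converges to an equilibrium. If $H(V)$ is invertible for all $V$, then all solutions converge.

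*Proof.* By (4), $g(x)^\top(x'-x)=N(V')I-N(V)I'$. If $\gamma(x)=\gamma(x')=c$, this equals

$$H(V')H(V)c-H(V)H(V')c=0.$$

Two equilibria therefore satisfy $(x-x')^\top A(x-x')=0$, by (2) and (3). Hence $x=x'$, and then $u=u'$.

Since $F_x=Pg^\top$ at every state, (14) holds for the nonlinear closed loop, without tildes and with $Q=0$. Thus $\dot x$ and $c=\gamma(x)$ are bounded. Let $x'=(N_0^+c,V_0)$, where $N_0^+$ is a right inverse of $N_0$. Then $x'$ is bounded and $\gamma(x')=c$. Multiplying (2) by $(x-x')^\top$ gives

$$\|x-x'\|_{\mathcal R}^2=(x-x')^\top(e-Ax'-M\dot x),$$

so $x$ is bounded. Under either hypothesis on $H$, the state $x$ stays in a compact subset of the domain, and (2) then bounds $u$. LaSalle's invariance principle applies as in the proof of Theorem 3. ∎

### D. A Global Obstruction

The factor in (10) may be singular at some voltages. We now show that, for many converters, no design can remove this restriction.

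Here the controller may be nonsmooth, hybrid or infinite-dimensional. We use only the set $\mathcal E\subseteq\mathbb R^n\times\mathbb R^m$ of constant pairs $(x,u)$ that it can sustain. We call $x$ an *operating point* of a circuit if $Ax=e+g(x)u$ for some $u$ with $(x,u)\in\mathcal E$.

**Theorem 5 (Rigidity of input shaping).** Suppose that $N(V_c)=0$ for some $V_c$, and that $\operatorname{rank}N(V_0)=m$ for some $V_0$. Let $\mathcal E$ be any set for which every circuit has exactly one operating point. Then every $x\in\mathbb R^n$ occurs in $\mathcal E$, and there is a constant $\bar u$ such that

$$g(x)u=g(x)\bar u\quad\text{for all }(x,u)\in\mathcal E.$$

In particular, $u=\bar u$ whenever $x\in\Omega$.

*Proof.* Let $x_c=(0,V_c)$, so that $g(x)u=J_u(x-x_c)$. Define

$$\mathcal S=\{(\xi,a)=(x-x_c,\,-g(x)u):(x,u)\in\mathcal E\}.$$

On $\mathcal S$ we have $a^\top\xi=0$, and $\xi=0$ implies $a=0$.

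Suppose that two points of $\mathcal S$ satisfy $(a-a')^\top(\xi-\xi')<0$. By Lemma 2, $A(\xi-\xi')=a'-a$ for some admissible $A$. Both are then operating points for $e=Ax+a$, which is excluded. Therefore, for any two points $s=(\xi,a)$ and $s'=(\xi',a')$ of $\mathcal S$,

$$\langle s,s'\rangle:=a^\top\xi'+a'^\top\xi\le0.\tag{16}$$

Taking $A=\mathbb I$ and varying $e$ shows that $(\xi,a)\mapsto\xi+a$ maps $\mathcal S$ onto $\mathbb R^n$. We claim that

$$w^\top\xi\le0\ \text{ for all }(\xi,a)\in\mathcal S\quad\Longrightarrow\quad w=0.\tag{17}$$

Indeed, write $w=\xi+a$ with $(\xi,a)\in\mathcal S$. Then $\xi^\top\xi=w^\top\xi\le0$, so $\xi=0$, $a=0$ and $w=0$.

By (17), the convex cone generated by the vectors $\xi$ is all of $\mathbb R^n$. Given $s_0\in\mathcal S$, we can thus find $s_j\in\mathcal S$ and $\lambda_j\ge0$ such that

$$s_0+\textstyle\sum_j\lambda_js_j=(0,w)$$

for some $w$. Pairing with any $s'\in\mathcal S$ and using (16) gives $w^\top\xi'\le0$, so $w=0$ by (17). A sum of nonpositive terms then vanishes, and hence $\langle s_0,s'\rangle=0$.

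Thus $\langle\cdot,\cdot\rangle$ vanishes on the span of $\mathcal S$. This span projects onto $\mathbb R^n$, so it contains no vector $(0,w)$ with $w\ne0$. It is therefore the graph of a map $a=-\bar J\xi$, with $\bar J$ skew-symmetric. The map $(\xi,a)\mapsto\xi+a$ is injective on this graph and already surjective on $\mathcal S$. Consequently, $\mathcal S$ is the whole graph. That is, every $x$ occurs in $\mathcal E$, and

$$J_u(x-x_c)=\bar J(x-x_c)\quad\text{on }\mathcal E.\tag{18}$$

Taking $V=V_c$, and then $I=0$, shows that the diagonal blocks of $\bar J$ vanish. Denote its upper right block by $-\bar D$. At the states $(I,V_0)$, the first block of (18) reads

$$N(V_0)^\top u=\bar D(V_0-V_c).$$

This determines $u=\bar u$ independently of $I$. The second block then gives $D_{\bar u}^\top I=\bar D^\top I$ for all $I$. Hence $\bar J=J_{\bar u}$. ∎

Conversely, input shaping has exactly one operating point for every circuit, because $A-J_{\bar u}$ is invertible.

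## IV. Application to DC-DC Power Converters

### A. Buck, Boost, Buck-Boost and Ćuk Converters

For the four converters studied in [1], the matrix $\Delta$ has rank one. Corollary 1 gives $r=1$ and the following integrated outputs.

| Converter | $N(V)$ | $\gamma$ | Theorem 5 applies |
|---|---|---|---|
| buck | $-V_s$ | $I$ | no |
| boost | $-V$ | $I/V$ | yes |
| buck-boost | $-(V+V_s)$ | $I/(V+V_s)$ | yes |
| Ćuk | $V_1[-1\ \ 1]$ | $(I_2-I_1)/V_1$ | yes |

Output shaping therefore extends to the buck-boost and Ćuk converters, for which only input shaping is given in [1].

For the buck converter $H=1$, so convergence is global by Proposition 1. This also shows that the first hypothesis of Theorem 5 cannot be dropped. For the other three converters, no controller can keep $\gamma$ at a reference and provide a unique operating point for every circuit.

### B. Quadratic Boost Converter

The quadratic boost converter consists of two cascaded boost stages with one duty cycle. It has $b_1=0$, $e_I=(V_s,0)$ and

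$$\Gamma(u)=\begin{bmatrix}1-u&0\\-1&1-u\end{bmatrix}.$$

Thus $\operatorname{rank}\Delta=2$ and $r=0$. By Theorem 4, no universal controller regulates any output of this converter.

For PI-PBC, the instability predicted by Corollary 2 occurs even with the true topology, through a change of the load currents alone. Let $R=0$ and $G=\operatorname{diag}\{G_1,G_2\}>0$. Let $(I^\star,V^\star,u^\star)$ be the design point, and set $w=1-u^\star\in(0,1)$, so that $V_2^\star=V_1^\star/w$. The controller is

$$\dot\zeta=-h,\qquad u=-k_ph+k_i\zeta,\qquad h=V^{\star\top}I-I^{\star\top}V.$$

Now draw the additional load currents $\varepsilon V_1^\star(2,-w)$ from the two capacitors. The closed loop then has the equilibrium

$$V=V^\star,\qquad u=u^\star,\qquad I=I^\star+\delta,\qquad\delta=\varepsilon(V_2^\star,-V_1^\star).$$

Let $W(s)$ be the transfer function from $u$ to $h$ of the plant linearized at this point. With $v=\Gamma(u^\star)^{-1}V^\star=V_1^\star(1/w,\,2/w^2)$, we find

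$$W(0)=v^\top Gv+\delta^\top v=\frac{(V_1^\star)^2}{w^2}\Big(G_1+\frac{4G_2}{w^2}-\varepsilon\Big).$$

The function $W$ is strictly proper and has no pole on $[0,\infty)$. If $\varepsilon>G_1+4G_2/w^2$, then $s+(k_ps+k_i)W(s)$ is negative at $s=0$ and positive for large $s$. The equilibrium is therefore unstable for all $k_p\ge0$ and $k_i>0$. The threshold on $\varepsilon$ tends to zero with $G$, and the instability persists for small $R>0$.

### C. DC Networks

Consider a network in which each duty cycle drives its own group of inductors. That is, the matrices $\Delta_k=[D_k\ \ {-b_k}]$ have their nonzero rows in disjoint positions.

**Corollary 3 (Shared duty cycles).** For such a network, at every state with $\operatorname{rank}N(V)=m$, the index $r$ is the number of inputs with $\operatorname{rank}\Delta_k=1$.

*Proof.* By Corollary 1, each input of rank one spans a flat subspace, and so lies in $U^\star$.

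Conversely, let $\mu\in U^\star$ with $\mu_k\ne0$. Let $a$ be supported on the $k$th group, with $a^\top(D_kV-b_k)=0$. Then $(a,0)\in\ker g^\top$, and every $w'$ can be completed to a vector $(a',w')\in\ker g^\top$. Condition (7) gives $\mu_ka^\top D_kw'=0$ for all $w'$. Hence $a^\top D_k=0$, and then $a^\top b_k=0$. These vectors $a$ form a hyperplane among those supported on the group, so $\operatorname{rank}\Delta_k=1$. ∎

In the buck-boost network of [1], every converter has its own duty cycle, so $r=m$. If several boost stages share a duty cycle, that input contributes to the index exactly when they all feed the same capacitor.

When the groups overlap, the inputs cannot be examined one at a time. For $m=\sigma=2$, consider

$$N_a=\begin{bmatrix}V_1&-V_2\\V_2&V_1\end{bmatrix},\qquad N_b=\begin{bmatrix}V_1&V_3\\0&V_1\end{bmatrix},\qquad N_c=\begin{bmatrix}V_1&V_3\\0&V_2\end{bmatrix}.$$

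The first two families commute, so $r=2$. For $N_a$ this holds although no nonzero combination of the inputs has rank one. The integrated output is the complex ratio $(I_1+\mathrm jI_2)/(V_1+\mathrm jV_2)$.

The network $N_c$ differs from $N_b$ only in that one cell is moved to another capacitor. Its second input still has rank one. However, for $V_1V_2\ne0$, the first and third unit vectors $w,w'$ give

$$\big(\hat N(w)N^{-1}\hat N(w')-\hat N(w')N^{-1}\hat N(w)\big)I=(I_2/V_1,\,0).$$

Hence $\mathbb R^2$ is not flat, and $r=1$, whenever $V_1V_2I_2\neq0$.

## V. Conclusions and Future Works

We have characterized the integrating factor required by output shaping, and the integral action available to smooth controllers that are stable for all the circuits of Assumption 1. The key observations are:

(i) Universal regulation of as many outputs as there are inputs, at every state of $\Omega$, is possible exactly when the integrating factor exists.

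(ii) In general, the largest number of regulated outputs is the index $r(x)$, and mixed shaping attains it.

(iii) For the boost, buck-boost and Ćuk switches, requiring a unique operating point for every circuit leaves only the steady states of input shaping.

Two directions remain open. The first is to characterize universal regulation when $\Gamma_0$ is known. The second is to quantify how a known lower bound on the losses enlarges the range over which more than $r(x)$ outputs can be regulated.
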